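# Langevin Boosting Minimizes the 0-1 Loss in Polynomial Time: Arbitrary Features, Typical Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Langevin Boosting (SGLB) was designed for non-convex objectives such as the 0-1 loss. Its global convergence guarantee is asymptotic, and the general bounds on its relaxation time are exponential in the dimension. We prove a polynomial bound. The features and the tree construction procedure are arbitrary, and the labels come from an ensemble drawn from the algorithm's own Gaussian prior. On $N$ examples, SGLB with a constant learning rate then reaches an exact global minimum of the 0-1 loss in $(N/\delta)^{O(1)}$ iterations with probability $1-\delta$. The result extends to discrete metrics that improve whenever a wrong comparison is corrected, including metrics of complete rankings. One black-box evaluation of the metric per iteration suffices. The proof rests on a geometric fact: for a typical target, no cell of a hyperplane arrangement can trap the dynamics. We also show that the relaxation time can be exponential for worst-case labels, and $e^{\Omega(\sqrt N)}$ for typical labels if the temperature is *raised* by a constant factor.

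## 1 Introduction

Classifiers and rankers are judged by discrete metrics, but gradient boosting usually optimizes convex substitutes. Ustimenko & Prokhorenkova (2021) proposed SGLB to optimize the metric itself. They proved that shrinkage and Gaussian noise turn boosting into a Langevin diffusion, which eventually concentrates near the global optimum. They left the rate of convergence open. General theory offers only exponential bounds, which leaves open whether the noise is more useful than random guessing.

We show that it is, for any features. Suppose the labels are produced by a *teacher* drawn from the Gaussian prior that SGLB implicitly uses. The 0-1 loss is then constant on each of possibly exponentially many cells, and the optimal cell may have exponentially small prior mass. Nevertheless, the low-temperature Gibbs measure has a polynomial spectral gap, and the unmodified algorithm finds the optimal cell in polynomially many iterations. The bound does not depend on the number of features, the depth or number of possible trees, or the conditioning of the implicit preconditioner.

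The obstacle is entropic. Moving towards the teacher never increases the loss, but all improving walls of a cell may be exponentially hard to reach. Such traps exist even for labels with a good margin. Our main observation is that the teachers which a given cell can trap have much smaller prior mass than *the cell itself*. Since cells are disjoint, the union bound over all of them costs nothing.

Section 2 reviews earlier work, and Section 3 recalls SGLB and the tools we need. Section 4 defines the class of metrics. The results are stated in Section 5: the spectral gap in Theorem 1, the iteration complexity in Theorem 2, the consequences for training and test accuracy in Corollary 1, and the lower bounds in Theorem 3. Section 6 contains the proofs, and Section 7 discusses limitations and open problems.

## 2 Related Work

**Convergence of Langevin boosting.** The asymptotic guarantee for SGLB was applied to ranking metrics by Ustimenko & Prokhorenkova (2020). Malinin et al. (2021) interpreted its stationary law as a posterior, and our assumption on the labels is that the prior in this interpretation is correct. Ustimenko & Beznosikov (2024) bound the distance between the algorithm and its diffusion on a finite time interval, but do not bound the time to equilibrium. Ustimenko et al. (2023) obtain rates for a related method with the squared loss.

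**Langevin dynamics for non-convex functions.** The bounds of Raginsky et al. (2017) depend on a spectral gap that can be exponentially small. Good low-temperature gaps are known under Polyak–Łojasiewicz or Lyapunov conditions, which make the gradient flow itself succeed (Chewi & Stromme, 2024; Chen & Sridharan, 2024). Our metrics have zero gradient almost everywhere.

The closest result is due to Zhang, Liang & Charikar (2017). They show that Langevin dynamics approximately minimizes the 0-1 loss of a linear classifier in polynomial time when the features are uniform on a sphere. They allow Massart label noise, which we do not. We remove all assumptions on the features, reach the exact optimum, bound the full spectral gap, and cover metrics that do not decompose over examples.

**0-1 loss optimization.** Minimizing the 0-1 loss over a linear class is NP-hard for arbitrary labels (Arora et al., 1997). Sigmoid smoothing is studied by Nguyen & Sanner (2013), and its difficulties in boosting were already noted by Mason et al. (2000) and Duffy & Helmbold (2000). Nock & Mansour (2024) boost general losses from function values, under assumptions on the progress available at each round.

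Explicitly given separable data can of course be fitted by a convex method. Our question is whether *direct* optimization of the metric is efficient. When only the values of the metric are observed, convex substitutes are unavailable. In the related model of evolvability, Feldman (2011) showed that approximate accuracy values do not suffice to learn worst-case conjunctions efficiently.

## 3 Background

### 3.1 Stochastic Gradient Langevin Boosting

Fix the features of $N$ rows and identify an ensemble with its prediction vector $F\in\mathbb R^N$. Each weak learner $s$ in a finite set $S$ defines an orthoprojector $P_s$. For a tree, $P_s$ averages a vector within each leaf. Given a vector $g$, the weak learner is sampled from a distribution $p(s|g)$. We require only that this rule is measurable and scale-invariant: $p(s|\lambda g)=p(s|g)$ for $\lambda>0$.

For a smooth loss $\mathcal L$, SGLB starts at $\widehat F_0=0$ and repeats

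$$
s_\tau\sim p\Big(\cdot\,\Big|\,\widehat g_\tau+\sqrt{\tfrac{2N}{\epsilon\beta}}\,\zeta'_\tau\Big),\qquad
\widehat F_{\tau+1}=(1-\gamma\epsilon)\widehat F_\tau-\epsilon P_{s_\tau}\Big(\widehat g_\tau+\sqrt{\tfrac{2N}{\epsilon\beta}}\,\zeta_\tau\Big). \tag{1}
$$

Here $\zeta_\tau,\zeta'_\tau$ are fresh independent standard Gaussian vectors, and $\widehat g_\tau$ is a conditionally unbiased estimate of $N\nabla\mathcal L(\widehat F_\tau)$. The parameters are the learning rate $\epsilon$, the inverse temperature $\beta$, and the shrinkage $\gamma$.

The implicit preconditioner is obtained by fitting weak learners to pure noise:

$$
P=N\,\mathbb E_{\zeta'}\mathbb E_{s\sim p(\cdot|\zeta')}P_s,\qquad d=\operatorname{rank}P .
$$

We have $0\preceq P\preceq NI$. For trees, $P_{ii}\ge1$, because a leaf contains at most $N$ rows.

Throughout, $\gamma=1/\beta$. The limiting diffusion of (1) then has stationary law proportional to $e^{-\beta\mathcal L}\mu$, where $\mu=\mathcal N(0,P)$. We call $\mu$ the *prior*. Write $P=BB^T$ with $B\in\mathbb R^{N\times d}$, and use coordinates $F=Bw$. In these coordinates $\mu$ is the standard Gaussian measure on $\mathbb R^d$. Functions of $F$ are also regarded as functions of $w$.

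### 3.2 Poincaré Inequality and Log-Concavity

For a probability measure $\pi$ on $\mathbb R^d$, let $\mathsf C(\pi)$ be the smallest constant such that

$$
\operatorname{Var}_\pi f\le \mathsf C(\pi)\int\|\nabla_w f\|^2\,d\pi
$$

for all bounded smooth $f$ with bounded gradient. If $\pi$ has a density, the inequality extends to bounded Lipschitz $f$. The constant $\mathsf C(\pi)$ is the inverse spectral gap, or relaxation time. The Langevin semigroup of a smooth $\pi$ contracts variances by the factor $e^{-2t/\mathsf C(\pi)}$ in time $t$.

We use two classical facts about the standard Gaussian measure $\mu$.

* **Prékopa (1973).** If $K\subset\mathbb R^d\times\mathbb R$ is convex, then $\lambda\mapsto\mu\{w:(w,\lambda)\in K\}$ is log-concave.
* **Brascamp & Lieb (1976).** If $K\subset\mathbb R^d$ is convex and $\mu(K)>0$, then $\mathsf C(\mu(\cdot|K))\le1$.

## 4 Monotone Metrics

A discrete metric depends on the signs of $n$ affine *comparisons*

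$$
z_i(F)=\langle c_i,F\rangle-o_i,\qquad i=1,\dots,n.
$$

We assume that each has positive prior variance and normalize it so that $c_i^TPc_i=1$. The offsets $o_i$ are arbitrary. Put $\kappa=\max(1,\max_i\|c_i\|_1)$. A vector $F$ is *generic* if no comparison vanishes at it.

After the comparisons are fixed, the teacher $F^*=Bw^*$ is drawn from $\mu$. It determines the labels and the error sets:

$$
y_i=\operatorname{sign}z_i(F^*),\qquad \operatorname{Err}(F)=\{i:y_iz_i(F)\le0\}.
$$

**Definition.** Let $0<\Delta\le1$. A function $M:\mathbb R^N\to[0,1]$ is a *$\Delta$-monotone metric* if $M(F^*)=0$ and, for generic $F,F'$,

$$
\operatorname{Err}(F')\subseteq\operatorname{Err}(F)\ \Longrightarrow\ M(F)-M(F')\ge\Delta\,|\operatorname{Err}(F)\setminus\operatorname{Err}(F')| .
$$

The metric may otherwise depend on the teacher in any way. The main examples follow.

* **Classification.** For the 0-1 loss with trees, $\Delta=1/N$ and $\kappa=1$. For a weighted loss, $\Delta$ is the smallest normalized weight.
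* **Ordinal regression.** Compare each prediction with each of several fixed thresholds. The normalized absolute error of the predicted grades has $\Delta=1/n$.
* **Complete rankings.** Compare all pairs of documents within a query. The normalized Kendall distance has $\Delta=1/n$. The metric $1-\mathrm{NDCG}$ is also monotone when the gains strictly follow the teacher's order and there is no cutoff. Indeed, nested inversion sets are connected by adjacent swaps, and $\Delta$ is the least improvement from one such swap.

SGLB is run on the smoothed metric

$$
\mathcal L(F)=\mathbb E\,M(F+\varsigma\xi), \tag{2}
$$

where $\xi$ has independent standard logistic or standard Gaussian coordinates. For the 0-1 loss, logistic noise gives $\frac1N\sum_i(1+e^{y_iF_i/\varsigma})^{-1}$, the sigmoid loss used in the original SGLB experiments.

We assume $\|\widehat g_\tau\|\le N^{3/2}/\varsigma$. The exact gradient satisfies this bound. For logistic noise, so does the unbiased estimate

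$$
\widehat g_\tau=\frac N\varsigma\,M(\widehat F_\tau+\varsigma\xi)\tanh(\xi/2), \tag{3}
$$

where $\tanh$ acts coordinatewise. Estimate (3) uses one value of $M$ and needs neither the labels nor the comparisons.

## 5 Polynomial Convergence of SGLB

For $0<\delta\le1/2$, set

$$
D=2d+4\log(2/\delta),\qquad A=64\,nD/\delta .
$$

We begin with the Gibbs measure of the metric itself. This result holds for any positive semidefinite $P$.

**Theorem 1.** *With probability at least $1-\delta$ over the teacher, the following holds for every $\Delta$-monotone metric $M$ and every $\beta\ge\Delta^{-1}\log(4nA)$. The measure $\pi_0\propto e^{-\beta M}\mu$ satisfies*

$$
\mathsf C(\pi_0)\le10A,\qquad \pi_0\{\operatorname{Err}\ne\varnothing\}\le nAe^{-\beta\Delta}.
$$

For fixed $\delta$, the relaxation time is thus $O(nd)$, and it stays bounded as the temperature tends to zero.

For a homogeneous linear classifier with an isotropic prior and independent features uniform on a sphere, the teacher need not be random. By rotation invariance, Theorem 1 then holds for every fixed teacher, with the probability taken over the features.

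Our main result concerns the discrete algorithm (1), including its gradient-dependent choice of trees.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\gamma=1/\beta$ and*

$$
\beta\ge\frac1\Delta\log\frac{4nA}{\delta},\qquad
\varsigma\le\frac{\delta^2}{32\,\kappa nD\log(16N\beta/\delta)},\qquad
\epsilon\le\Big(\frac{\varsigma}{N\beta}\Big)^{c}.
$$

*With probability at least $1-2\delta$ over the teacher, for every $\Delta$-monotone metric and every $\tau\ge\epsilon^{-1}(N\beta/\varsigma)^c$, SGLB run on (2) satisfies*

$$
\mathbb P\big(\operatorname{Err}(\widehat F_\tau)=\varnothing\big)\ge1-2\delta .
$$

*Moreover, $\widehat F_\tau$ is an approximate posterior sample: for every 1-Lipschitz $\phi:\mathbb R^N\to[0,1]$,*

$$
\Big|\mathbb E\phi(\widehat F_\tau)-\int\phi\,d\mu(\cdot\,|\operatorname{Err}=\varnothing)\Big|\le4\delta .
$$

The learning rate is constant, and the guarantee holds at each sufficiently late iteration, so no stopping rule is needed.

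The theorem also gives a generalization guarantee, with no independence assumption on the weak learners. We include the unlabeled test rows among the $N$ rows and attach no comparisons to them.

**Corollary 1.** *Let the weak learners be trees and let $M$ be the 0-1 loss on the labeled rows. There are parameters depending only on $N$ and $\delta$ such that, for every $\tau\ge(N/\delta)^{O(1)}$, SGLB has zero training error with probability at least $1-\delta$. On every test row $i$, its probability of error is at most $2e_i+\delta$, where $e_i$ is the smallest error probability of any predictor of $\operatorname{sign}F_i^*$ from the features and training labels. Probabilities here include the teacher.*

The factor 2 is the familiar one for a single posterior sample (Haussler et al., 1994).

The noise is essential. The next statement records a stalling phenomenon of the kind noted by Mason et al. (2000) and Duffy & Helmbold (2000).

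**Statement 1.** *Let the weak learners be the columns $h_s$ of an $N\times N$ Hadamard matrix, with $P_s=h_sh_s^T/N$. Select the largest $|\langle h_s,g\rangle|$, breaking ties by index. Run (1) on the sigmoid loss with exact gradients and $\zeta_\tau=\zeta'_\tau=0$. With probability at least $1-2/N$ over the teacher, the training error is at least $\frac12-\sqrt{(\log N)/N}$ for all $\epsilon,\gamma,\varsigma,\tau$.*

Finally, Theorem 1 needs both the random teacher and the low temperature.

**Theorem 3.** *There is $c'>0$ such that, for all large $k$, some classification problem with $N=2k$ rows, fixed offsets and $P_{ii}=1$ has the following properties for the 0-1 loss.*

*(a) For some teacher with all margins $|z_i(F^*)|\ge1/2$, we have $\mathsf C(\pi_0)\ge e^{c'k}$ for all $\beta\ge N$.*

*(b) With probability at least $0.49$ over $F^*\sim\mu$, we have $\mathsf C(\pi_0)\ge e^{c'\sqrt k}$ for all $\beta\in[N,\frac14N\log k]$.*

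For fixed $\delta$, Theorem 1 applies to the same problem once $\beta\ge(3+o(1))N\log k$. Its temperature threshold is therefore optimal up to a constant factor. Here cooling turns a slow diffusion into a fast one.

## 6 Proofs

### 6.1 Preliminaries

We work in the coordinates $w$. The hyperplanes $\{z_i=0\}$ cut $\mathbb R^d$ into open convex *cells*. Define the contraction towards the teacher,

$$
T_tw=(1-t)w+tw^*,\qquad 0\le t\le1 .
$$

It never creates errors: $\operatorname{Err}(T_tw)\subseteq\operatorname{Err}(w)$.

**Lemma 1.** *If $\|w^*\|^2\le D$ and $0\le t\le1/2$, then $\int f(T_tw)\,d\mu\le e^{2tD}\int f\,d\mu$ for every measurable $f\ge0$.*

*Proof.* By convexity, $\|T_tw\|^2\le\|w\|^2+tD$. Hence the Gaussian density at $w$ is at most $e^{tD/2}$ times the density at $T_tw$. Changing variables contributes $(1-t)^{-d}\le e^{2td}\le e^{tD}$. ∎

The next lemma is the core of the paper. It says that from *every* wrong cell, a short contraction corrects an error with non-negligible probability. The enlarged cells in the proof are reminiscent of the illumination bodies of Werner (1994).

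**Lemma 2 (no traps).** *Let $0<t<1$ and $0<\alpha\le t/(2n)$. With probability at least $1-4n\alpha/t$ over the teacher, every cell $Q$ not containing $w^*$ has an error $j$ such that*

$$
\mu\{w\in Q:\ j\notin\operatorname{Err}(T_tw)\}\ge\alpha\,\mu(Q).
$$

*Proof.* Fix a cell $Q=\{\sigma_iz_i>0\text{ for all }i\}$, where $\sigma_i=\pm1$. Under $\mu(\cdot|Q)$, each $\sigma_iz_i$ is positive and has a continuous distribution. Choose $u_i>0$ with $\mu(\sigma_iz_i\le u_i\,|\,Q)=\alpha$. Define

$$
Q(\lambda)=\{\sigma_iz_i>\lambda u_i\text{ for all }i\},\qquad \psi(\lambda)=\mu(Q(\lambda)).
$$

These sets do not depend on the teacher.

The union bound gives $\psi(1)\ge(1-n\alpha)\psi(0)$. By Prékopa's theorem, $\psi$ is log-concave, so $\psi(0)^{1+t}\ge\psi(1)\,\psi(-1/t)^t$. Therefore

$$
\psi(-1/t)\le(1-n\alpha)^{-1/t}\psi(0)\le e^{2n\alpha/t}\psi(0)\le(1+4n\alpha/t)\,\psi(0).
$$

Since $Q\subseteq Q(-1/t)$, this says

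$$
\mu\big(Q(-1/t)\setminus Q\big)\le\frac{4n\alpha}{t}\,\mu(Q).
$$

The masses of the cells sum to one. Thus, with probability at least $1-4n\alpha/t$, the teacher lies in none of the sets $Q(-1/t)\setminus Q$.

On this event, let $Q$ be a cell not containing $w^*$. Then $w^*\notin Q(-1/t)$, so $\sigma_jz_j(w^*)\le-u_j/t$ for some $j$. In particular $y_j=-\sigma_j$, and $j$ is an error on $Q$. An $\alpha$-fraction of $Q$ has $\sigma_jz_j(w)\le u_j$. For these points,

$$
\sigma_jz_j(T_tw)\le(1-t)u_j-u_j<0,
$$

so the error is corrected. ∎

### 6.2 Proof of Theorem 1

Apply Lemma 2 with $t_0=1/(2D)$ and $\alpha=\delta/(16nD)$. Its failure probability is at most $\delta/2$. Since $\mathbb Ee^{\|w^*\|^2/4}=2^{d/2}$, we also have $\mathbb P(\|w^*\|^2>D)\le\delta/2$. Fix a generic teacher outside both exceptional events.

We compare $\pi_0$ with a mixture of log-concave measures whose components are arranged in a tree. This is in the spirit of the decomposition method of Madras & Randall (2002).

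**The tree.** For $E\subseteq\{1,\dots,n\}$, let

$$
K_E=\{w:\operatorname{Err}(w)\subseteq E\},\qquad \mu_E=\mu(\cdot|K_E).
$$

Each $K_E$ is open, convex, and contains $w^*$. If $E\neq\varnothing$, then $K_E$ is covered by the sets $K_{E\setminus\{j\}}$, $j\in E$, together with $\{\operatorname{Err}=E\}$.

Up to a null set, the last set is empty or is a cell $Q$ not containing $w^*$. In the latter case, Lemmas 2 and 1 give some $j\in E$ with

$$
\alpha\mu(Q)\le\mu\{w:T_{t_0}w\in K_{E\setminus\{j\}}\}\le e\,\mu(K_{E\setminus\{j\}}).
$$

In either case, let the *parent* $E'$ of $E$ be a set $E\setminus\{j\}$ with the largest $\mu(K_{E\setminus\{j\}})$. Since $e/\alpha+n\le4/\alpha=A$,

$$
\mu(K_E)\le A\,\mu(K_{E'}). \tag{4}
$$

**The mixture.** Extend the metric to all subsets by

$$
m(E)=\max\big\{M(F)+\Delta|E\setminus\operatorname{Err}(F)|:\ F\text{ generic},\ \operatorname{Err}(F)\subseteq E\big\}.
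$$

Monotonicity gives $m(\operatorname{Err}(F))=M(F)$ for generic $F$, and so $m(\varnothing)=0$. By construction, $m(E)\ge m(E\setminus\{j\})+\Delta$ for $j\in E$. Define

$$
\nu_0=e^{-\beta M}\mu,\qquad q_E=e^{-\beta m(E)}\mu(K_E),\qquad \nu=\sum_Eq_E\,\mu_E .
$$

At a generic point $w$, the density of $\nu$ with respect to $\mu$ is $\sum_{E\supseteq\operatorname{Err}(w)}e^{-\beta m(E)}$. Hence

$$
\nu_0\le\nu\le(1+e^{-\beta\Delta})^n\nu_0\le2\nu_0 . \tag{5}
$$

Put $\theta=nAe^{-\beta\Delta}\le1/4$. By (4), $q_E\le Ae^{-\beta\Delta}q_{E'}$. Each set has at most $n$ children, so for any numbers $x_E\ge0$,

$$
\sum_{E\ne\varnothing}q_E\,x_{E'}\le\theta\sum_Eq_E\,x_E . \tag{6}
$$

Taking $x_E=1$ yields

$$
\nu_0(\mathbb R^d)\le\sum_Eq_E\le\frac{\mu(K_\varnothing)}{1-\theta}. \tag{7}
$$

As $\nu_0(K_\varnothing)=\mu(K_\varnothing)$, we obtain $\pi_0(K_\varnothing)\ge1-\theta$.

**The variance.** For a test function $f$, let $f_E=\int f\,d\mu_E$ and $\mathcal E_E=\int\|\nabla f\|^2d\mu_E$. The Brascamp–Lieb inequality gives $\operatorname{Var}_{\mu_E}f\le\mathcal E_E$. By (4), $\mu_{E'}\le A\mu_E$, so

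$$
(f_E-f_{E'})^2\le\int(f-f_E)^2d\mu_{E'}\le A\,\mathcal E_E .
$$

Let $\Sigma=\sum_Eq_E(f_E-f_\varnothing)^2$. Use $(f_E-f_\varnothing)^2\le2(f_E-f_{E'})^2+2(f_{E'}-f_\varnothing)^2$ and (6) to get

$$
\Sigma\le2A\sum_Eq_E\mathcal E_E+2\theta\,\Sigma .
$$

Thus $\Sigma\le4A\int\|\nabla f\|^2d\nu$. Finally, by (5),

$$
\int(f-f_\varnothing)^2d\nu_0\le\sum_Eq_E\operatorname{Var}_{\mu_E}f+\Sigma\le2(1+4A)\int\|\nabla f\|^2d\nu_0 .
$$

This gives $\mathsf C(\pi_0)\le10A$. ∎

### 6.3 Proof of Theorem 2

Each $z_i(F^*)$ is Gaussian with unit variance. Hence, with probability at least $1-\delta$, all margins satisfy $|z_i(F^*)|\ge\delta/n$. Fix a teacher with this property and those of Section 6.2. Set

$$
t=\frac{\delta}{16D},\qquad T=T_t,\qquad \omega=\frac{t\delta}{n},\qquad K'=TK_\varnothing,\qquad \nu_1=e^{-\beta\mathcal L}\mu .
$$

Let $\pi$ be $\nu_1$ normalized to a probability measure. On $K'$, every $y_iz_i$ exceeds $\omega$.

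We first transfer Theorem 1 to the smoothed loss. The functions $M$ and $\mathcal L$ are not uniformly close, but each controls the other after a short contraction.

**Lemma 3.** *We have $\pi(K')\ge1-\delta$ and $\operatorname{TV}(\pi,\mu_\varnothing)\le\delta$. If $\|\nabla_w(\beta\mathcal L)\|\le\Lambda$ with $\Lambda\ge1$, then $\mathsf C(\pi)=O(A+\Lambda^2)$.*

*Proof.* Both noise distributions satisfy $\mathbb P(|\xi_i|>x)\le2e^{-x}$. By the choice of $\varsigma$, outside an event of probability $\delta/(8\beta)$, adding $\varsigma\xi$ changes every comparison by at most $\omega/2$. In that case, for all $F$ and $s\in[0,1]$,

$$
\begin{aligned}
\operatorname{Err}(TF+\varsigma\xi)&\subseteq\operatorname{Err}(F),\\
\operatorname{Err}(TF)&\subseteq\operatorname{Err}(F+\varsigma\xi),\\
\operatorname{Err}(T_sF+\varsigma\xi)&\subseteq\operatorname{Err}(F+\varsigma\xi).
\end{aligned}
$$

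The first two inclusions follow from $y_iz_i(TF)\ge(1-t)y_iz_i(F)+\omega$. The third holds because $F^*+\varsigma\xi$ has no errors. Taking expectations and using $0\le M\le1$, we get almost everywhere

$$
\beta\mathcal L\circ T\le\beta M+\tfrac\delta8,\qquad
\beta M\circ T\le\beta\mathcal L+\tfrac\delta8,\qquad
\beta\mathcal L\circ T_s\le\beta\mathcal L+\tfrac\delta8 . \tag{8}
$$

The second inequality, Lemma 1, and (7) give $\nu_1(\mathbb R^d)\le e^{\delta/4}\mu(K_\varnothing)/(1-\theta)$, where now $\theta\le\delta/4$. The first gives $e^{-\beta\mathcal L}\ge e^{-\delta/8}$ on $K'$. Consequently,

$$
\pi\ge e^{-3\delta/8}(1-\theta)\,\mu_\varnothing\quad\text{on }K'.
$$

Lemma 1 with $f=\mathbf 1_{K'}$ gives $\mu_\varnothing(K')\ge e^{-\delta/8}$. So $\pi$ and $\mu_\varnothing$ share mass at least $e^{-\delta/2}(1-\delta/4)\ge1-\delta$ inside $K'$. This proves the first two claims.

For the Poincaré inequality, let $\lesssim$ hide absolute constants. Given $f$, let $a=\int f\circ T\,d\pi_0$. Applying (8) and Lemma 1, then Theorem 1, then (8) and Lemma 1 again,

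$$
\int(f\circ T^2-a)^2d\nu_1\lesssim\int(f\circ T-a)^2d\nu_0\lesssim A\int\|(\nabla f)\circ T\|^2d\nu_0\lesssim A\int\|\nabla f\|^2d\nu_1 .
$$

Put $R^2=4(d+\Lambda^2)$. Since $T^2=T_{2t-t^2}$, for $\|w\|\le R$ we have

$$
|f(T^2w)-f(w)|^2\le2t\,(R+\sqrt D)^2\int_0^{2t}\|\nabla f(T_sw)\|^2ds .
$$

For $s\le2t$, the last inequality in (8) and Lemma 1 give $\int\|(\nabla f)\circ T_s\|^2d\nu_1\lesssim\int\|\nabla f\|^2d\nu_1$. With $g=f-a$, these bounds combine to

$$
\int_{\|w\|\le R}g^2d\nu_1\lesssim(A+\Lambda^2)\int\|\nabla g\|^2d\nu_1 . \tag{9}
$$

The tail is handled by a standard Lyapunov argument (Bakry et al., 2008). For $V=\beta\mathcal L+\|w\|^2/2$, integration by parts gives

$$
\int g^2\langle w,\nabla V\rangle\,d\nu_1=\int\big(d\cdot g^2+2g\langle w,\nabla g\rangle\big)\,d\nu_1 .
$$

Here $\langle w,\nabla V\rangle\ge\frac34\|w\|^2-\Lambda^2$ and $2g\langle w,\nabla g\rangle\le\frac14\|w\|^2g^2+4\|\nabla g\|^2$. Therefore

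$$
\int_{\|w\|>R}g^2d\nu_1\le\frac1{R^2}\int\|w\|^2g^2d\nu_1\le\frac12\int g^2d\nu_1+\int\|\nabla g\|^2d\nu_1 .
$$

Adding (9) and absorbing $\frac12\int g^2d\nu_1$ finishes the proof. ∎

Next we pass to discrete time. Put $h=\epsilon/\beta$, $U=\beta\mathcal L$, and $G_\tau=\beta\widehat g_\tau/N$. By scale invariance of the selection rule, (1) becomes

$$
s_\tau\sim p\big(\cdot\,\big|\,\zeta'_\tau+\sqrt{hN/2}\,G_\tau\big),\qquad
\widehat F_{\tau+1}=(1-h)\widehat F_\tau-hNP_{s_\tau}G_\tau-\sqrt{2hN}\,P_{s_\tau}\zeta_\tau . \tag{10}
$$

The following lemma is proved in Appendix A. Its derivatives are taken with respect to $F$.

**Lemma 4.** *Let $\Lambda\ge2N$. Let $U:\mathbb R^N\to[0,\Lambda]$ and $\phi:\mathbb R^N\to[0,1]$ be smooth with bounded derivatives of every order, and suppose $\sqrt N\|\nabla^kU\|\le\Lambda$ and $\|\nabla^k\phi\|\le\Lambda$ for $1\le k\le4$. Let $G_\tau$ be a conditionally unbiased estimate of $\nabla U(\widehat F_\tau)$ of norm at most $\Lambda$, and let $\pi\propto e^{-U}\mu$. There is $H=\operatorname{poly}(\Lambda,\mathsf C(\pi),1/\delta)$ such that (10) satisfies*

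$$
\Big|\mathbb E\phi(\widehat F_\tau)-\int\phi\,d\pi\Big|\le\delta\qquad\text{whenever } h\le1/H\text{ and }h\tau\ge H .
$$

Differentiating the smoothing density in (2) gives $\|\nabla^k\mathcal L\|=O_k((\sqrt N/\varsigma)^k)$. The condition on $\varsigma$ bounds $n$, $D$, $\kappa$, $1/\delta$, and $1/\omega$ by $1/\varsigma$. Thus, for the test functions below, we may take $\Lambda=\operatorname{poly}(N\beta/\varsigma)$. By Lemma 3, also $H=\operatorname{poly}(N\beta/\varsigma)$. The conditions on $h$ and $\tau$ then hold if $c$ is large enough.

For the first claim, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take $\phi=\prod_i\chi(y_iz_i/\omega)$. It vanishes wherever there is an error and equals one on $K'$. Hence

$$
\mathbb P\big(\operatorname{Err}(\widehat F_\tau)=\varnothing\big)\ge\mathbb E\phi(\widehat F_\tau)\ge\pi(K')-\delta\ge1-2\delta .
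$$

For the second claim, convolve the given 1-Lipschitz function with $\mathcal N(0,\delta^2I/N)$. This changes it by at most $\delta$ and makes its derivatives polynomially bounded. The total error is $2\delta$ from smoothing, $\delta$ from Lemma 4, and $\delta$ from Lemma 3. ∎

### 6.4 Proofs of Corollary 1 and Statement 1

*Proof of Corollary 1.* Apply Theorem 2 with $\Delta=1/N$, $\kappa=1$, and $n,d\le N$. The training error vanishes with probability at least $1-4\delta$.

For a test row, let $\rho=\mathbb P(F_i^*>0\,|\,y)$. Bound $\mathbf 1\{F_i>0\}$ above and below by ramps of width $\sqrt\delta$. For every teacher covered by Theorem 2,

$$
\big|\mathbb P(\widehat F_{\tau,i}>0\,|\,F^*)-\rho\big|\le4\sqrt\delta+\mathbb P\big(|F_i^*|\le\sqrt\delta\ \big|\ y\big).
$$

The last term has expectation at most $\sqrt\delta$, since $P_{ii}\ge1$. The error probability is therefore at most $2\mathbb E\rho(1-\rho)+O(\sqrt\delta)$. Finally, $\mathbb E\rho(1-\rho)\le\mathbb E\min(\rho,1-\rho)=e_i$. Replace $\delta$ by a small multiple of $\delta^2$. ∎

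*Proof of Statement 1.* The derivative of the sigmoid is even. If all $|F_i|$ are equal, the gradient is therefore a positive multiple of $-y$. By induction, the same column is selected forever, and every $\widehat F_\tau$ is a multiple of it.

On pure noise all columns are selected equally often. So $P=I$ and the labels are independent fair signs. By Hoeffding's inequality, $\max_s|\langle h_s,y\rangle|\le2\sqrt{N\log N}$ with probability at least $1-2/N$. This gives the stated error. ∎

### 6.5 Proof of Theorem 3

Let $w\in\mathbb R^k$. Take $k$ rows with predictions $w_j$ and comparisons $z_j=w_j-1$. Add $k$ copies of a row whose prediction and comparison are

$$
z_0=k^{-1/2}\sum_{j=1}^kw_j .
$$

The prior covariance $P$ has unit diagonal. It is the preconditioner of the rule that selects each vector of an orthonormal eigenbasis of $P$ with probability equal to its eigenvalue divided by $N$.

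Put $b=\beta/N\ge1$ and $q=e^{-b}$, and suppose $y_0=+1$. Let $\lambda$ be the product probability measure proportional to $q^{\#\{j\ge1:\ y_jz_j\le0\}}\mu$. Then $\pi_0$ is obtained from $\lambda$ by multiplying by $q^k$ on $\{z_0\le0\}$ and normalizing.

Since $\lambda\ge q^k\mu$, we have $\lambda(z_0>0)\ge q^k/2$, and so $\pi_0(z_0>0)\ge1/3$. Test the Poincaré inequality with $f=\min(1,\max(0,-z_0))$. Using $\operatorname{Var}_{\pi_0}f\ge\pi_0(f=0)\,\pi_0(f=1)$, we get

$$
\mathsf C(\pi_0)\ge\frac{\lambda(z_0\le-1)}{3\,\lambda(z_0>-1)} . \tag{11}
$$

Let $r=\mu(w_1>1)\approx0.159$. Each factor of $\lambda$ has density at most $1/r$ with respect to the standard Gaussian. Hence $z_0-\mathbb E_\lambda z_0$ is sub-Gaussian under $\lambda$ with an absolute constant.

It remains to compute the mean. Let $\varphi$ be the standard Gaussian density at $1$. According to whether $y_j=+1$ or $y_j=-1$, the mean of $w_j$ under $\lambda$ is

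$$
m_+=\frac{\varphi\,(1-q)}{r+q(1-r)}\qquad\text{or}\qquad m_-=-\frac{\varphi\,(1-q)}{1-r+qr}.
$$

Both have absolute value at most $2$.

(a) Take $w^*=(\frac12,\dots,\frac12)$. All margins are at least $1/2$, with $y_0=+1$ and all other labels negative. Thus $\mathbb E_\lambda z_0=\sqrt k\,m_-\le-\varphi\,(1-e^{-1})\sqrt k$. The sub-Gaussian bound and (11) give $\mathsf C(\pi_0)\ge e^{c'k}$.

(b) By Hoeffding's inequality, with probability at least $\frac12-e^{-8}>0.49$, we have $y_0=+1$ and at most $rk+2\sqrt k$ of the labels $y_1,\dots,y_k$ are positive. A direct calculation gives

$$
rm_++(1-r)m_-=-\frac{\varphi\,q(1-q)(1-2r)}{(r+q(1-r))(1-r+qr)}\le-c_1q
$$

for an absolute $c_1>0$. If $b\le\frac14\log k$, then $q\ge k^{-1/4}$, and so $\mathbb E_\lambda z_0\le-c_1k^{1/4}+8$. Now (11) gives $\mathsf C(\pi_0)\ge e^{c'\sqrt k}$. ∎

## 7 Conclusion & Future Work

When its prior is correct, SGLB minimizes the 0-1 loss and other monotone metrics exactly in polynomial time, whatever the features are. The reason is that a cell can trap only a set of teachers much smaller than itself.

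The result has three limitations. First, the labels must come from the prior. Theorem 3 rules out a polynomial gap for arbitrary labels, but the amount of label corruption that can be tolerated is open. Second, the comparisons are fixed before the teacher is drawn and must all affect the metric. This excludes tied relevance grades and multiclass accuracy. Third, the degree of the polynomial in Theorem 2 is large, so the theorem does not justify practical learning rates. It would be useful to bring the iteration count closer to the $O(nd)$ relaxation time of Theorem 1.

## A Proof of Lemma 4

We use the weak-error argument of Talay & Tubaro (1990), taking care that no constant depends on the small eigenvalues of $P$. Below, $\operatorname{poly}$ denotes a universal polynomial in $\Lambda$, and $h\le1$.

Consider the diffusion

$$
dF_t=-F_t\,dt-P\nabla U(F_t)\,dt+\sqrt2\,B\,dW_t,\qquad F_0=x\in\mathbb R^N,
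$$

and let $u_t(x)=\mathbb E\phi(F_t)$. We can write $F_t=e^{-t}x+Bw_t$, where

$$
dw_t=-w_t\,dt-b_t\,dt+\sqrt2\,dW_t,\qquad w_0=0,\qquad b_t=B^T\nabla U(e^{-t}x+Bw_t).
$$

Since $\|B\|\le\sqrt N$, we have $\|b_t\|\le\Lambda$.

**Derivatives of $u_t$.** Under a measure $\mathbb Q$, let $w_t$ instead solve $dw_t=-w_tdt+\sqrt2\,dW_t$. Girsanov's theorem gives

$$
u_t(x)=\mathbb E_{\mathbb Q}\big[\phi(e^{-t}x+Bw_t)\,e^{\ell_t}\big],\qquad
\ell_t=-\frac1{\sqrt2}\int_0^tb_s\cdot dW_s-\frac14\int_0^t\|b_s\|^2ds .
$$

Under $e^{\ell_t}\mathbb Q$, the process $\widetilde W_s=W_s+\frac1{\sqrt2}\int_0^sb_v\,dv$ is a Brownian motion.

Let $\partial$ denote differentiation in $x$ along a unit vector, with the path of $w$ fixed. All derivatives of $U$ and $\phi$ are bounded, so we may differentiate under the integrals. We obtain

$$
\begin{aligned}
\partial\ell_t&=-\tfrac1{\sqrt2}\int_0^t\partial b_s\cdot d\widetilde W_s,\\
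\partial^2\ell_t&=-\tfrac1{\sqrt2}\int_0^t\partial^2b_s\cdot d\widetilde W_s-\tfrac12\int_0^t\|\partial b_s\|^2ds,\\
\partial^3\ell_t&=-\tfrac1{\sqrt2}\int_0^t\partial^3b_s\cdot d\widetilde W_s-\tfrac32\int_0^t\partial b_s\cdot\partial^2b_s\,ds .
\end{aligned}
$$

For $1\le k\le3$ we have $\|\partial^kb_s\|\le\Lambda e^{-s}$. By the Burkholder–Davis–Gundy inequality, each fixed moment of $\partial^k\ell_t$ under $e^{\ell_t}\mathbb Q$ is at most $\operatorname{poly}$, uniformly in $t$. The product rule and polarization give

$$
\|\nabla^ku_t(x)\|\le\operatorname{poly}\qquad(1\le k\le3,\ t\ge0,\ x\in\mathbb R^N). \tag{12}
$$

**Convergence of the diffusion.** Let $\bar\phi=\int\phi\,d\pi$ and $s\ge\log(2N)$. By the Markov property and (12),

$$
|u_{t+s}(x)-\bar\phi|\le\operatorname{poly}\cdot e^{-s}\|x\|+\mathbb E_{\mathbb Q}\big[e^{\ell_s}\,|u_t(Bw_s)-\bar\phi|\big].
$$

We have $\mathbb E_{\mathbb Q}e^{2\ell_s}\le e^{\Lambda^2s/2}$. Under $\mathbb Q$, the law of $w_s$ is $\mathcal N(0,(1-e^{-2s})I)$, which is at most $2\mu\le2e^\Lambda\pi$. The Poincaré inequality gives $\int(u_t-\bar\phi)^2d\pi\le e^{-2t/\mathsf C(\pi)}$. By the Cauchy–Schwarz inequality,

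$$
|u_{t+s}(x)-\bar\phi|\le\operatorname{poly}\cdot e^{-s}\|x\|+\sqrt2\,\exp\Big(\frac{\Lambda^2s}4+\frac\Lambda2-\frac t{\mathsf C(\pi)}\Big). \tag{13}
$$

**Moments of the algorithm.** Unroll (10) from $\widehat F_0=0$. The gradient terms sum to a vector of norm at most $N\Lambda$. In each coordinate, the noise terms are conditionally centered Gaussians with variances at most $2hN(1-h)^{2j}$, $j\ge0$. These bounds sum to at most $2N$, so each coordinate of the accumulated noise is sub-Gaussian with variance proxy $2N$. Hence

$$
\sup_\tau\mathbb E\|\widehat F_\tau\|^3\le\operatorname{poly}. \tag{14}
$$

**One step.** Condition on the past, with $\widehat F_\tau=x$, and on $G_\tau$. The input of the selection rule in (10) is a standard Gaussian vector shifted by at most $\sqrt{hN}\Lambda$. Its law is within total variation $\sqrt{hN}\Lambda$ of the unshifted law. So the conditional mean of $NP_{s_\tau}$ is $P+O(\operatorname{poly}\cdot\sqrt h)$.

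Now average over $G_\tau$, and recall that $\zeta_\tau$ is independent of $(G_\tau,s_\tau)$. With $\eta=\operatorname{poly}\cdot(1+\|x\|^3)h^{3/2}$, the increment $X=\widehat F_{\tau+1}-x$ satisfies

$$
\mathbb EX=-h\big(x+P\nabla U(x)\big)+O(\eta),\qquad \mathbb EXX^T=2hP+O(\eta),\qquad \mathbb E\|X\|^3\le\eta .
$$

The diffusion increment $F_h-x$ satisfies the same three estimates. Indeed, its drift is $\operatorname{poly}$-Lipschitz, and $(\mathbb E\|F_s-x\|^3)^{1/3}\le\operatorname{poly}\cdot(1+\|x\|)\sqrt h$ for $s\le h$. Taylor's formula with (12) and (14) therefore gives, for all $t$ and $\tau$,

$$
\big|\mathbb Eu_t(\widehat F_{\tau+1})-\mathbb Eu_{t+h}(\widehat F_\tau)\big|\le\operatorname{poly}\cdot h^{3/2}. \tag{15}
$$

**Conclusion.** In (13), take $s$ to be a sufficiently large multiple of $\log(\Lambda/\delta)$. By (14), there is $t_1=\operatorname{poly}(\Lambda,\mathsf C(\pi),1/\delta)$ such that $|\mathbb Eu_t(\widehat F_j)-\bar\phi|\le\delta/2$ for all $t\ge t_1$ and all $j$.

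Let $k=\lceil t_1/h\rceil$ and $\tau\ge k$. Summing (15) over the last $k$ iterations,

$$
\big|\mathbb E\phi(\widehat F_\tau)-\mathbb Eu_{kh}(\widehat F_{\tau-k})\big|\le\operatorname{poly}\cdot(t_1+1)\sqrt h .
$$

For a suitable polynomial $H\ge t_1$, this is at most $\delta/2$ whenever $h\le1/H$. ∎
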